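# Lower bounds for gradient-informed generating set search in narrow quadratic valleys

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient-informed generating set search (GIGS), due to Dedoncker, Desmet and Naets, rotates an orthogonal stencil onto the singular vectors of recent simplex gradients. We determine what this achieves on planar quadratics with eigenvalues $1$ and $\kappa$ and a random linear term, using the default parameters and starting at the origin. When first $\kappa\to\infty$ through powers of two and then $\varepsilon\to0$, the number of iterations needed for accuracy $\varepsilon$ is asymptotic in probability to $\Gamma\kappa\log(1/\varepsilon)/\log\log(1/\varepsilon)$, with an absolute constant $\Gamma>0$. The gain over a fixed stencil in general position is thus exactly of order $\log\log(1/\varepsilon)$. The reason is that the limiting stencil angle follows an explicit intermittent map, for which the Hessian eigenbasis is a neutral but repelling fixed point. With any memory length, the repulsion persists for almost all linear terms in an open set. Finally, under a natural convention for the undetermined singular vectors, an explicit quadratic and starting point force $\Omega(\kappa\log(1/\varepsilon))$ iterations in every dimension $n\ge2$ and for every memory length.

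**Keywords** derivative-free optimization · generating set search · simplex derivatives · lower bounds · intermittent maps

## 1 Introduction

Generating set search (GSS) is valued in black-box optimization for its simplicity and robustness [12]. Its best-known weakness appears in narrow valleys that are not aligned with the search directions, where it advances by many short steps. It is therefore natural to let the stencil learn the orientation of the valley.

Dedoncker, Desmet and Naets [7] do so at no extra evaluation cost. Their method, GIGS, forms a simplex gradient at each unsuccessful poll and then searches along the left singular vectors of the last $q$ such gradients. They prove first-order convergence and report savings over coordinate search. They also observe that gradients sampled isotropically around a minimizer have singular vectors close to the Hessian eigenvectors. If the actual samples behaved in this way, one could hope for a cost bound on quadratics that depends only mildly on the condition number.

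The present paper tests this hope on the problem

$$\min_{x\in[-4,4]^n} f(x)=\tfrac12x^TAx+b^Tx,\qquad A=\kappa(I-vv^T)+vv^T,\qquad x_0=0,\tag{1}$$

where $\|v\|=1$, $\|b\|\le1$ and $\kappa>1$. We call $v$ the *valley direction* and, for $n=2$, its orthogonal complement the *stiff axis*.

For $n=2$, default parameters and almost every $b$, we find that the algorithm has an exact limit as $\kappa\to\infty$ through powers of two. After an initial phase, each update sends a small misalignment $\beta$ between the stencil and the eigenvectors to

$$\beta+\arctan(\tan^2\beta).$$

The stencil therefore turns *away* from the eigenvectors. It returns close to them only after passing through the worst orientations. We derive from this the exact asymptotic cost for random $b$. Two further results, on more special instances, cover all memory lengths.

Earlier work on the cost of direct search mostly gives upper bounds. Dolan et al. [10] analyze the local convergence of pattern search, and linear rates under strong convexity are proved in [8, 13]. With a tuned forcing constant, Konečný and Richtárik [13] bound the cost of coordinate search by $O(n^2\kappa)$ evaluations per step length. Dodangeh et al. [9] show that no other positive spanning set lowers the factor $n^2$ in such bounds, and Audet [5] shows that the qualitative theory of pattern search is tight. Simplex gradients were used for poll ordering in [6], while [3] aligns the stencil through explicit curvature estimates. We know of no earlier lower bound or exact rate for GIGS.

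Three of our tools come from elsewhere. Studying a rescaled optimization method as a dynamical system goes back to Akaike [4] and is developed in [15]. Lemma 1 is a lattice version of Middleton's no-passing rule [14]. Lemma 4 is an instance of the ergodic theory of maps with a neutral fixed point [1, 17], and its proof follows Khintchine's weak law for continued fraction digits [11].

Section 2 recalls the algorithm, and Section 3 locates its unsuccessful polls. The main results are stated in Section 4 and proved in Sections 5 and 6. Section 7 concludes. Appendix A states the facts we quote from ergodic theory.

## 2 Gradient-informed generating set search

We study the two variants of [7] that rotate the orthogonal stencil, called CUN and OUN there. The second is the one recommended in that paper.

Away from the bounds, an iteration polls the points $x\pm\delta u_i$, where $U=[u_1,\dots,u_n]$ is orthogonal. A step is *acceptable* if it lowers $f$ by at least $\tau\delta^2$. If there is an acceptable step, one is taken, and $\delta$ and the stencil are kept. The variants differ only in which acceptable step they take, and our results hold for every such choice.

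If no step is acceptable, $\delta$ is halved. The least-squares simplex gradient of the poll then replaces the oldest column of a matrix $G\in\mathbb R^{n\times q}$, which is initially zero. The new $U$ is a full matrix of left singular vectors of $G$. On this symmetric stencil the simplex gradient is a central difference, so for a quadratic it equals $\nabla f(x)$.

Halving and the absence of expansion are the defaults of [7]. We also use the default $\delta_0$, which in our examples is the largest distance from $x_0$ to a bound. The default memory is $q=\lfloor\sqrt n\rfloor$, so $q=1$ in the plane. We allow any fixed $\tau\in(0,\frac12]$, including the default $10^{-6}$. All our iterates satisfy $|f|\le1$, so the two forcing functions proposed in [7] coincide. Arithmetic is exact and the stopping test is switched off.

A *round* consists of all iterations with the same $\delta$. It is finite because $f$ is bounded below, and it ends with its only unsuccessful poll. A round without accepted steps is *idle*. Each iteration costs between $1$ and $2n$ evaluations.

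The bounds in (1) never affect the search. For $\delta\ge2$ and a unit vector $u$ we have $f(\delta u)\ge\delta^2/2-\delta\ge0$. Hence the rounds with $\delta=4$ and $\delta=2$ are idle, and their trial points are feasible. Afterwards $\delta\le1$, and $f(x)\le0$ implies $\|x\|\le2$.

## 3 Unsuccessful polls in a narrow valley

### 3.1 Scaled variables

Let $x_*$ and $f_*$ be the minimizer and the minimum of (1), and consider one round. Choose the signs of the $u_i$ so that $a=U^Tv\ge0$. Inequalities between vectors are componentwise. Put

$$y=\frac{U^T(x-x_*)}{\delta},\qquad g=\frac{U^T\nabla f(x)}{\kappa\delta},\qquad c=a^Tg,\qquad P=I-aa^T.$$

We call $c$ the *slope*. With $H=P+aa^T/\kappa$, we have

$$g=Hy,\qquad y=Pg+\kappa c\,a,\qquad f-f_*=\tfrac12\kappa\delta^2\big(\|Pg\|^2+\kappa c^2\big).\tag{2}$$

The round is a walk on the lattice $y^0+\mathbb Z^n$, where a superscript $0$ marks its start. The step $\mp e_i$ is acceptable exactly when

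$$\pm g_i\ge H_{ii}/2+\tau/\kappa.\tag{3}$$

The off-diagonal entries of $H$ are nonpositive, whatever the stencil. This has the following consequence.

**Lemma 1.** *Let $H$ have positive diagonal and nonpositive off-diagonal entries. Consider a walk from $y^0$ that takes a step $\mp e_i$ only when $\pm(Hy)_i>H_{ii}/2$.*

1. *If $w\in y^0+\mathbb Z^n$ satisfies $w\le y^0$ and $(Hw)_i\le H_{ii}/2$ for all $i$, then $y\ge w$ throughout the walk.*
2. *If $Hy^0\ge0$, then the walk takes no step $+e_i$.*

*Proof.* If $y\ge w$ and $y_i=w_i$, then $(Hy)_i\le(Hw)_i\le H_{ii}/2$, so the step $-e_i$ is not taken. This proves the first claim.

A step $-e_i$ leaves $(Hy)_i$ above $-H_{ii}/2$ and does not decrease the other components of $Hy$. Under the second hypothesis, the condition for a step $+e_i$ is therefore never met. $\square$

### 3.2 The end of a round

Define

$$h_i(a)=\tfrac12(1-a_i^2),\qquad C(a)=a^Th(a).$$

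As $\kappa\to\infty$, the set of gradients at which a poll fails tends to the box $|g_i|\le h_i$. The largest slope in this box is $C$, attained at the corner $h$. The next theorem says that a round starting with a larger slope stops at that corner.

**Theorem 1.** *Consider one round on problem (1) for each $\kappa$ in a sequence tending to infinity. Suppose that the vectors $a_\kappa=U^Tv$ tend to a vector $a$ with positive, rationally independent components. Suppose also that $g^0$ is bounded and that $c^0\to\bar c>0$. Write $h=h(a)$ and $C=C(a)$.*

1. *The final slope tends to $\min(\bar c,C)$. If $\bar c\ge C$, the final gradient $g$ tends to $h$.*
2. *If also $g^0\ge0$, the number $N$ of iterations satisfies $N/\kappa\to\max(\bar c-C,0)\,\|a\|_1$, and $N$ is bounded when $\bar c<C$.*

We call the round *long* if $\bar c>C$ and *short* if $\bar c<C$.

*Proof.* We first construct barriers $w$ for Lemma 1. Fix $0<s<C$ and $0<\eta<(C-s)\min_ia_i$. By Kronecker's theorem, the ray $\{\lambda a:\lambda\ge0\}$ is dense in $\mathbb R^n/\mathbb Z^n$. Hence some segment $0\le\lambda\le\Lambda$ passes within $\eta/2$ of every point of the torus. For large $\kappa$, the same segment in direction $a_\kappa$ passes within $\eta$ of every point.

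Given numbers $t_\kappa$ with $t_\kappa/\kappa\to s$, we can therefore find

$$w=Ph+(t_\kappa+\lambda)a_\kappa+e\ \in\ y^0+\mathbb Z^n,\qquad 0\le\lambda\le\Lambda,\quad\|e\|\le\eta.$$

Since $Ph\to h-Ca$,

$$Hw=h-(C-s)a+He+o(1).$$

As $\|H\|\le1$ and $H_{ii}/2\to h_i$, we get $(Hw)_i<H_{ii}/2$ for all $i$ and large $\kappa$. Moreover, (2) gives

$$y^0-w=(\kappa c^0-t_\kappa)a_\kappa+O(1),\tag{4}$$

where the bound on the last term does not depend on $t_\kappa$.

For the first claim, take any $s<\min(\bar c,C)$ and $t_\kappa=\kappa s$. By (4), $w\le y^0$ for large $\kappa$. Lemma 1 then shows that the final slope $a_\kappa^Ty/\kappa$ is at least $s-o(1)$.

Conversely, $f$ decreases, so (2) gives $|c|\le\bar c+o(1)$ throughout the round. At the end, (3) gives $|g_i|\le h_i+o(1)$, and hence $c\le C+o(1)$. The final slope thus tends to $\min(\bar c,C)$. If this limit is $C$, then $\sum_ia_i(h_i-g_i)\to0$, and each term is at least $-o(1)$. Therefore $g\to h$.

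For the second claim, Lemma 1 shows that all steps have the form $-e_i$. If $y$ and $c$ are the final values, (2) gives

$$N-1=\sum_i(y_i^0-y_i)=\kappa(c^0-c)\|a_\kappa\|_1+O(1),$$

which yields the limit. If $\bar c<C$, take $s=\bar c$ and $t_\kappa=\kappa c^0-M$ with a large constant $M$. By (4), $y^0-w$ is nonnegative and bounded. Since $w\le y\le y^0$, the number $N$ is bounded. $\square$

## 4 Cost analysis

Until Theorem 5, we take $n=2$ in (1), fix $v$ and $b$, and let $\kappa\to\infty$ through powers of two. We number the rounds by integers, so that round $j$ has $\delta=2^{-j}/\kappa$. The scaled gradient in round $j$ is then $2^jU^T\nabla f$. Let $N_j$ be the number of iterations in that round and $x^{(j)}$ its last iterate.

The *misalignment* of a stencil is the angle $\beta\in[0,\pi/4]$ for which $\{a_1,a_2\}=\{\sin\beta,\cos\beta\}$. It vanishes exactly for the Hessian eigenbasis. We write

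$$C(\beta)=C(a)=\tfrac12\sin\beta\cos\beta\,(\sin\beta+\cos\beta)$$

and define

$$\psi(\beta)=\beta+\arctan(\tan^2\beta),\qquad T\beta=\min\{\psi(\beta),\ \pi/2-\psi(\beta)\},$$

$$F(\beta)=\big(2C(\beta)-C(T\beta)\big)(\sin T\beta+\cos T\beta).$$

The map $T$ has two branches, each onto $[0,\pi/4]$. They meet at $\psi^{-1}(\pi/4)\approx28.5^\circ$. Near zero, $T\beta=\beta+\beta^2+O(\beta^4)$.

**Theorem 2.** *Let $n=2$ and $q=1$. For almost every $b$ there is an integer $j_0$ such that, for each $j\ge j_0$, the misalignment in round $j$ has a limit $\beta_j\in(0,\pi/4)$, and*

$$\beta_{j+1}=T\beta_j,\qquad \frac{N_{j+1}}\kappa\to F(\beta_j)>0,\qquad f(x^{(j)})-f_*\to\tfrac12\,4^{-j}C(\beta_j)^2.\tag{5}$$

*The ratio $\sum_{j\le j_0}N_j/\kappa$ has a finite limit. If $b$ is random with a density, then $\beta_{j_0}$ has a density.*

Let $K(\kappa,\varepsilon)$ be the number of iterations needed to reach $f-f_*\le\varepsilon$. Denote the lower and upper limits of $K(\kappa,\varepsilon)/\kappa$ as $\kappa\to\infty$ by $K^-(\varepsilon)$ and $K^+(\varepsilon)$. Our main result determines both.

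**Theorem 3.** *There is an absolute constant $\Gamma>0$ with the following property. Let $n=2$ and $q=1$, let $v$ be arbitrary, and let $b$ have any density on the unit disc. Then, as $\varepsilon\to0$,*

$$K^\pm(\varepsilon)\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\longrightarrow\Gamma\quad\text{in probability.}$$

*Almost surely, the sequence $(\beta_j)$ is dense in $[0,\pi/4]$, although for each $\eta>0$ the indices with $\beta_j>\eta$ have asymptotic density zero.*

So the limiting stencil is nearly aligned in most rounds, but it never settles. The misaligned rounds are frequent enough to cancel almost all of the benefit. To measure what remains, we compare with a stencil that is never rotated.

**Proposition 1.** *Let $n=2$ and $v^Tb\ne0$, and keep the stencil fixed with misalignment $\beta$.*

1. *If $\tan\beta$ is irrational, then $K^\pm(\varepsilon)\sim C(\beta)(\sin\beta+\cos\beta)\log_4(1/\varepsilon)$ as $\varepsilon\to0$.*
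2. *If $\beta=0$, then $K(\kappa,\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $\kappa\ge1/\varepsilon$.*

In this regime, GIGS thus gains a factor of order $\log\log(1/\varepsilon)$ over coordinate search when the valley is in general position. When $A$ is diagonal, it loses a factor of order $\kappa/\log\log(1/\varepsilon)$.

The argument for alignment in [7] appeals to a large number of samples, so one may ask whether a longer memory removes the repulsion. It does not. Let $\alpha$ be the angle between $b$ and the stiff axis. Let $\mathcal B$ be the open set of $b$ with $\|b\|<1$, $0<\alpha<\pi/4$ and

$$\frac{1+\tan\alpha}2<\frac{2^{j_0}\|b\|}{\cos^2\alpha}<1\quad\text{for some integer }j_0.\tag{6}$$

As $\alpha\to0$, the fraction of lengths $\|b\|\in(0,1)$ satisfying (6) tends to one.

**Theorem 4.** *Let $n=2$ and let $q\ge1$ be arbitrary. For almost every $b\in\mathcal B$, the angles between the leading singular vector and the stiff axis in rounds $j_0,j_0+1,\dots$ have limits that start at $\alpha$ and increase strictly until, after finitely many rounds, they reach or pass $\pi/4$. In particular, the limiting misalignment reaches at least $\psi^{-1}(\pi/4)$, however small $\alpha$ is.*

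Our last result involves no limits. It shows that in the worst case even the doubly logarithmic gain is absent.

**Theorem 5.** *Let $n\ge2$ and $q\ge1$, and let $M\ge n$ be a power of two. Assume that the singular value decomposition returns signed coordinate vectors whenever all columns of $G$ are multiples of $e_1$. Consider*

$$f(x)=\frac12x_1^2+\frac{2M-1}{2(n-1)}\sum_{i=2}^n(x_i-x_1)^2$$

*on $[-1,3]^n$, started at $(1,\dots,1)$. Its condition number satisfies $2nM\le\kappa\le6nM$. For every $\varepsilon\in(0,\frac12)$, GIGS needs at least*

$$\frac\kappa6\Big\lfloor\log_4\frac1{2\varepsilon}\Big\rfloor$$

*iterations to reach $f\le\varepsilon$.*

Under this convention, no choice of $q$ gives a worst-case order in $\kappa$ and $\varepsilon$ below $\kappa\log(1/\varepsilon)$.

## 5 Proof of Theorems 2 and 3

We choose the sign of $v$ so that $v^Tb>0$, and use planar coordinates with the stiff axis first and $v$ second. With $q=1$, every round after the first has $u_1$ parallel to its starting gradient. If the slope is positive, then $g^0=(\|g^0\|,0)\ge0$, as required in the second part of Theorem 1.

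### 5.1 Long rounds

**Lemma 2.** *If a stencil $U$ has misalignment $\beta\in(0,\pi/4]$, then the orthogonal stencil containing the direction of $Uh$ has misalignment $T\beta$. Moreover,*

$$C(T\beta)\le\big(1+1/\sqrt2\,\big)C(\beta)<2C(\beta),\qquad 0<F(\beta)\le2\beta.\tag{7}$$

*Proof.* After relabeling, and reflecting the stiff axis if necessary, $u_1$ and $u_2$ have polar angles $\beta$ and $\beta+\pi/2$. Then $h=\frac12(\cos^2\beta,\sin^2\beta)$, so $Uh$ has polar angle $\psi(\beta)$. This gives the first claim.

Let $a'$ belong to the new stencil, so that $a_1'=C(\beta)/\|h\|$. We have $\|h\|\ge1/(2\sqrt2)$, and every unit vector $a'$ satisfies $a_2'(a_1'+a_2')\le(1+\sqrt2)/2$. Hence

$$C(T\beta)=\tfrac12a_1'a_2'(a_1'+a_2')\le2\sqrt2\,C(\beta)\,\frac{1+\sqrt2}4.$$

This is the first inequality in (7), and it implies $F>0$. Finally, $F(\beta)\le2\sqrt2\,C(\beta)\le2\beta$. $\square$

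Suppose that round $j$ is long, with limiting misalignment $\beta_j$ and $\tan\beta_j$ irrational. By Theorem 1 its final gradient tends to $h$, so (2) gives the last formula in (5). The next round has limiting misalignment $T\beta_j$. Halving $\delta$ doubles the scaled gradient, so its starting slope tends to $2C(\beta_j)$.

If $\tan T\beta_j$ is irrational, then (7) shows that this round is again long, and Theorem 1 gives $N_{j+1}/\kappa\to F(\beta_j)$. Only countably many angles have an iterate under $T$ with rational tangent. It therefore remains to find a first long round whose angle avoids any given null set.

### 5.2 The initial rounds

**Lemma 3.** *For almost every $b$ there is a first long round $j_0$, and the earlier rounds take $O(\log\kappa)$ iterations in total. Under the map $b\mapsto\beta_{j_0}$, null sets have null preimages.*

*Proof.* Assume that $b$ is not parallel to $v$. The very first round is idle by Section 2. While the iterate stays at the origin, the later rounds have $u_1=b/\|b\|$. By (3), all rounds with $2^j\|b\|<\frac12\cos^2\alpha$ are then idle. There are $O(\log\kappa)$ of them.

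Now suppose that the scaled starting gradient of a round, in the fixed planar coordinates, tends to $\gamma=(z,c)$ with $c>0$. In stencil coordinates the limit is $p=(\|\gamma\|,0)$, and $a=(c,|z|)/\|\gamma\|$. Form $P$ and $h$ from this $a$. Call $\gamma$ *regular* if $z/c$ is irrational, $c\ne C(a)$, and

$$(p-Pm)_i\ne h_i\quad\text{for all } m\in\mathbb Z_{\ge0}^2\text{ and } i=1,2.\tag{8}$$

For $i=2$, equality in (8) would mean $m_1|z|/c=m_2+\frac12$, which irrationality excludes. The remaining conditions remove countably many points from each ray. Hence almost every $\gamma$ is regular.

Let $\gamma$ be regular, with $c<C(a)$. By Theorem 1 and Lemma 1, the round visits only points $y^0-m$ with $m$ in a fixed finite subset of $\mathbb Z_{\ge0}^2$. By (8), for large $\kappa$ the step $-e_i$ is acceptable at such a point exactly when $(p-Pm)_i>h_i$.

The final $m$ is the same for all large $\kappa$ and all polling choices. Indeed, let $m'$ be one possible final value. If $m\le m'$ and $m_i=m_i'$, then $(p-Pm)_i\le(p-Pm')_i<h_i$. So no other walk can pass $m'$, and by symmetry any two final values agree.

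The starting gradient of the next round consequently tends to

$$\Phi_m(z,c)=2\big(z-\ell_m(z,c),\ c\big),\qquad \ell_m(z,c)=\frac{m_1z-m_2c\operatorname{sign}z}{\sqrt{z^2+c^2}}.$$

For $z\ne0$, the map $\Phi_m$ is smooth with Jacobian determinant $4(1-\partial_z\ell_m)$. Since $\partial_z\ell_m$ is homogeneous of degree $-1$, the determinant vanishes at most once on each ray. Thus $\Phi_m$ is a local diffeomorphism outside a null set, and null sets have null preimages under it.

There are only countably many maps obtained by following $b\mapsto2^jb$ with a finite composition of maps $\Phi_m$. For almost every $b$, all their values are regular. The slope doubles after each short round and $C$ is bounded, so a long round occurs after finitely many further rounds, each of bounded length.

The limiting starting gradient of that round is the value of one of these countably many maps. A null set of misalignments corresponds to a null set of vectors $\gamma$, which gives the last claim. $\square$

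Theorem 1 shows that $N_{j_0}/\kappa$ has a finite limit. Together with Section 5.1, this completes the proof of Theorem 2.

### 5.3 Sums along the orbits

**Lemma 4.** *There is a constant $\Gamma_0>0$ such that, for any random $\beta$ with a density on $[0,\pi/4]$,*

$$\frac{\log J}J\sum_{j=0}^{J-1}F(T^j\beta)\longrightarrow\Gamma_0\quad\text{in probability.}$$

*Almost every orbit is dense, spends a vanishing fraction of its time above any $\eta>0$, and satisfies $\inf_{j\ge1}j^2\,T^j\beta>0$.*

*Proof.* The derivative

$$\psi'(\beta)=1+\frac{\sin2\beta}{1-\frac12\sin^22\beta}$$

increases from $1$ to $3$ on $[0,\pi/4]$, so $\psi$ is increasing and convex. Put $\xi_0=\pi/4$, $\xi_m=\psi^{-1}(\xi_{m-1})$ and $I_m=(\xi_m,\xi_{m-1})$. Then $\xi_m\downarrow0$. Since $1/\beta-1/\psi(\beta)\to1$ as $\beta\to0$, we have $\xi_m\sim1/m$.

*The induced map.* On $I_m$ define $R=m$ and $S=T^m=\pi/2-\psi^m$. Each branch of $S$ maps onto $(0,\pi/4)$, and $|S'|\ge\psi'(\xi_1)>1$.

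The convex function $\psi^l$ maps $I_{l+1}$ onto $I_1$, so $(\psi^l)'\ge|I_1|/|I_{l+1}|$ on $I_l$. For $\beta\in I_m$, the chain rule now gives

$$\frac{|S''(\beta)|}{S'(\beta)^2}=\sum_{i=0}^{m-1}\frac{(\psi''/\psi')(\psi^i\beta)}{(\psi^{m-i})'(\psi^i\beta)}\le\frac{\max\psi''}{|I_1|}\sum_{l\ge1}|I_{l+1}|<\infty.$$

Proposition 2 in Appendix A therefore applies. Let $\mu$ be the invariant measure of $S$ and $\omega$ its density. Then

$$\mu(R>m)\sim\omega(0)/m.\tag{9}$$

It suffices to work under $\mu$, because convergence in probability passes to absolutely continuous measures.

*The lengths of the excursions.* Put $R_i=R\circ S^i$ and $t_k=R_0+\dots+R_{k-1}$. We call the times $t_i\le j<t_{i+1}$ the $i$th excursion.

Truncate $R_0,\dots,R_{k-1}$ at $L=\lceil k\sqrt{\log k}\,\rceil$. By (9), the probability that this changes any of them is $O(k/L)\to0$. Each truncated variable has mean $(\omega(0)+o(1))\log k$ and second moment $O(L)$. By the mixing estimate (11), their sum has variance

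$$O(kL+k\log^2k)=o(k^2\log^2k).$$

Chebyshev's inequality gives $t_k/(k\log k)\to\omega(0)$ in probability. Hence $k(J)=\max\{k:t_k\le J\}$ satisfies

$$k(J)\,\frac{\log J}J\longrightarrow\frac1{\omega(0)}\quad\text{in probability.}\tag{10}$$

*The costs of the excursions.* Put $\widehat F(\beta)=\sum_{i<R(\beta)}F(T^i\beta)$. By (7),

$$0<\widehat F\le2\sum_{l<R}\xi_l=O(1+\log R),$$

so $\widehat F$ is integrable by (9). The sum in the lemma lies between the sums of $\widehat F\circ S^i$ over $i<k(J)$ and over $i\le k(J)$. Birkhoff's theorem and (10) prove the first claim, with

$$\Gamma_0=\frac1{\omega(0)}\int\widehat F\,d\mu.$$

*The almost sure claims.* Since $\mu$ is ergodic and $\omega>0$, almost every orbit of $S$ is dense. Each is contained in the corresponding orbit of $T$.

Each excursion has a bounded number of points above $\eta$. Also $\int R\,d\mu=\infty$, so $k(J)/J\to0$ almost surely. This gives the vanishing fraction.

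Finally, (9) and the Borel–Cantelli lemma show that $R_i\le i^2$ for all large $i$. Time $j$ belongs to an excursion $i\le j$, and there $T^j\beta>\xi_{R_i}$. This gives the lower bound on $T^j\beta$. $\square$

### 5.4 Counting iterations

*Proof of Theorem 3.* Put $J=\log_4(1/\varepsilon)$ and fix $0<\eta<\frac12$. By (5), the limiting gap $f-f_*$ after round $\lceil J\rceil$ is less than $\varepsilon$.

By (5) and Lemma 4, the limiting gap after round $\lfloor(1-\eta)J\rfloor$ is at least $\varepsilon^{1-\eta}J^{-4}$ times a positive constant depending on $b$. For small $\varepsilon$, this exceeds $\varepsilon$.

Neither $j_0$ nor the limit of $\sum_{j\le j_0}N_j/\kappa$ depends on $\varepsilon$. Therefore, almost surely and for all small $\varepsilon$,

$$\sum_{0\le j<(1-2\eta)J}F(T^j\beta_{j_0})\ \le\ K^-(\varepsilon)\ \le\ K^+(\varepsilon)\ \le\ O(1)+\sum_{0\le j<(1+\eta)J}F(T^j\beta_{j_0}).$$

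The angle $\beta_{j_0}$ has a density, so Lemma 4 applies. Letting $\eta\to0$ proves the limit, with $\Gamma=\Gamma_0/\log4$. The claims about $(\beta_j)$ also follow from Lemma 4. $\square$

*Proof of Proposition 1.* Let $\tan\beta$ be irrational. The rounds with $2^j<\min_ih_i$ are idle. By Theorem 1, the limiting starting slope then doubles until it is at least $C(\beta)$, and that round ends at $h+o(1)$.

Every later round $j$ starts at $2h+o(1)$ and ends at $h+o(1)$. It takes $(C(\beta)\|a\|_1+o(1))\kappa$ iterations and leaves the limiting gap $\frac124^{-j}C(\beta)^2$.

It remains to bound each of the finitely many earlier non-idle rounds by $O(\kappa)$. Let $z$ and $t=\kappa c$ be the components of $y$ across and along $a$. An accepted step decreases $z^2+t^2/\kappa$, so $t=O(\kappa)$ throughout. A step changes $t^2/\kappa$ by $O(1)$ and changes $z$ by $\pm a_1$ or $\pm a_2$. Hence no accepted step increases $|z|$ once $|z|$ exceeds a constant. The visited points are distinct lattice points in a rectangle with sides $O(1)$ and $O(\kappa)$, as required.

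If $\beta=0$, the problem separates in the stencil coordinates. Each coordinate ends a round within $\delta$ of its optimal value, and so takes at most two steps in the next round. The stiff coordinate never contributes more to the gap than it does initially, which is at most $1/(2\kappa)$. The gap after a round is thus at most $\delta^2/2+1/(2\kappa)$, and the second claim follows. $\square$

## 6 Proof of Theorems 4 and 5

### 6.1 Repulsion for every memory length

*Proof of Theorem 4.* Identify the plane with $\mathbb C$, so that the stiff axis is real and $\arg b=\alpha$. Put $s=2^{j_0}\|b\|$ and renumber the rounds so that $j_0$ becomes $0$. By (6), the pairs $(\alpha,s)$ range over a connected open set $D$, on which $\alpha$ takes every value in $(0,\pi/4)$.

The upper bound in (6) makes all rounds before round $0$ idle. For large $\kappa$, the matrix $G$ then holds $q$ copies of $b$. The lower bound in (6) says that $s\sin\alpha>C(\alpha)$, so round $0$ is long.

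For complex numbers $\zeta_i$,

$$\sum_i\big(\operatorname{Re}(e^{-\mathrm i\vartheta}\zeta_i)\big)^2=\tfrac12\sum_i|\zeta_i|^2+\tfrac12\operatorname{Re}\Big(e^{-2\mathrm i\vartheta}\sum_i\zeta_i^2\Big).$$

If $\sum_i\zeta_i^2\ne0$, the leading singular direction of the columns $\zeta_i$ therefore has angle $\frac12\arg\sum_i\zeta_i^2$ and depends continuously on them.

Guided by Theorem 1, put $\zeta_j=se^{\mathrm i\alpha}$ for $j<0$. For $j\ge0$ define

$$\alpha_j=\tfrac12\arg\sum_{i=j-q}^{j-1}\zeta_i^2,\qquad \zeta_j=2^{-j-1}e^{\mathrm i\alpha_j}(\cos^2\alpha_j+\mathrm i\sin^2\alpha_j),$$

stopping at the first $\alpha_j\ge\pi/4$. Note that $\alpha_0=\alpha$ and $\arg\zeta_j=\psi(\alpha_j)$. We first analyze this recursion and then show that the algorithm follows it.

Suppose that $\alpha_0<\dots<\alpha_j<\pi/4$. The squares $\zeta_i^2$ with $i\le j$ lie in the open upper half-plane, and their arguments are nondecreasing in $i$. Adding $\zeta_j^2$ to the sum strictly increases its argument, because $\psi(\alpha_j)>\alpha_j$. Removing the oldest term cannot decrease the argument. Since the argument of the sum lies between those of its extreme terms,

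$$\alpha_j<\alpha_{j+1}\le\psi(\alpha_j),\qquad \alpha_{j+q}\ge\psi(\alpha_j),$$

the latter whenever $\alpha_{j+q}$ is defined.

If the recursion never stopped, its limit would satisfy $\alpha_\infty\ge\psi(\alpha_\infty)>\alpha_\infty$. So it stops, and its last value below $\pi/4$ is at least $\psi^{-1}(\pi/4)$.

Next, $\alpha_j$ is real analytic on the open set $D_j\subseteq D$ where $\alpha_0,\dots,\alpha_j<\pi/4$. Suppose it had a constant value $\bar\alpha<\pi/4$ on a component $W$ of $D_j$. Then $\alpha_0,\dots,\alpha_j\le\bar\alpha$ on $W$. By continuity, applied successively to these functions, every limit point of $W$ in $D$ lies in $D_j$. Thus $W$ is open and closed in $D$, so $W=D$. This contradicts $\alpha\le\bar\alpha$ on $W$.

All level sets of $\alpha_j$ in $D_j$ are therefore null. For almost every $(\alpha,s)$, every $\alpha_j<\pi/4$ has irrational tangent.

Finally, suppose that $\alpha_{j+1}<\pi/4$. Then $\alpha_{j+1}=T\beta$ with $\beta=\psi^{-1}(\alpha_{j+1})\le\alpha_j$. Since $C$ is increasing on $[0,\pi/4]$, (7) gives $C(\alpha_{j+1})<2C(\alpha_j)$. By induction, the first part of Theorem 1 shows that each round with $\alpha_j<\pi/4$ is long, and that the gradient it stores tends to $2^{-j_0}\zeta_j$. Hence the $\alpha_j$ are the limiting angles of the algorithm. $\square$

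### 6.2 A stencil that never turns

*Proof of Theorem 5.* Put $\lambda=(2M-1)/(n-1)\ge1$. Let $B$ be the Hessian and $\mathbf 1$ the vector of ones. The off-diagonal entries of $B$ are nonpositive, and

$$B_{11}=2M,\qquad B_{ii}=\lambda\quad(i\ge2),\qquad B\mathbf 1=e_1.$$

With $y=x/\delta$, a coordinate step $\mp e_i$ is acceptable exactly when $\pm(By)_i\ge B_{ii}/2+\tau$.

At $y=t\mathbf 1$ with $0<t\le M$, the poll fails and stores a multiple of $e_1$. The stencil therefore remains the coordinate stencil. Starting from $\delta_0=2$, the rounds are idle until one begins at $y^0=2M\mathbf 1$.

Apply Lemma 1 to that round, with the matrix $B$ and $w=M\mathbf 1$. All steps have the form $-e_i$, and $y\ge M\mathbf 1$ throughout. At the end,

$$\lambda|y_i-y_1|<\lambda/2+\tau\le\lambda\qquad(i\ge2).$$

Since $y$ is an integer vector, $y=y_1\mathbf 1$. Failure in the first coordinate then gives $y_1<M+\tau$, so $y=M\mathbf 1$.

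The round has thus taken exactly $nM$ steps, divided $f$ by four and stored another multiple of $e_1$. After halving $\delta$ we again have $y=2M\mathbf 1$, and the argument repeats. The bounds play no role: the polls at the starting point are feasible, and all other polls have $x\in[0,1]^n$ and $\delta\le1/4$. As $f$ starts at $\frac12$, reaching $f\le\varepsilon$ takes at least $nM\lfloor\log_4(1/(2\varepsilon))\rfloor$ steps.

It remains to estimate $\kappa$. The matrix $B-e_1e_1^T$ is $\lambda$ times the Laplacian of a star with $n$ vertices, whose norm is $n$. The largest eigenvalue of $B$ therefore lies between $B_{11}=2M$ and $1+\lambda n\le4M$.

Testing with $\mathbf 1$ shows that the smallest eigenvalue is at most $1/n$. It is at least $1/(n+1)$, because

$$\|x\|\le\sqrt n\,|x_1|+\Big(\sum_{i\ge2}(x_i-x_1)^2\Big)^{1/2}\le\big((n+1/\lambda)\,x^TBx\big)^{1/2}.$$

Hence $2nM\le\kappa\le4M(n+1)\le6nM$. $\square$

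## 7 Conclusion

The gradients that GIGS stores are taken where its polls fail. In a narrow valley these points are far from isotropic, because a long round ends at a corner of a box attached to the current stencil. For the default method in the plane, this makes the eigenbasis repelling and limits the gain to a factor of order $\log\log(1/\varepsilon)$. None of this conflicts with the convergence theorems or the experiments of [7], but it limits the rates that can be proved for the method.

The exact law has a definite scope. It concerns $n=2$ and $q=1$ without step expansion, and it takes $\kappa\to\infty$ before $\varepsilon\to0$. The starting point in (1) lies within $1/\kappa$ of the valley floor, so that the first gradient has a general direction. Starts far from the floor are not covered, and the typical cost for $q\ge2$ or $n\ge3$ remains open.

The analysis also shows that the missing information is available to the algorithm. In the limit, the corner $h$ determines $|u_i^Tv|$ for every $i$. By (2), the displacement over a long round is moreover asymptotically parallel to $v$. Rosenbrock's method [16] rotates its axes onto such displacements, and combining them with simplex gradients is a natural direction for further work.

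## A Expanding interval maps

The following standard result is used in Lemma 4. See [1, Chapter 4] and [2, Section 1].

**Proposition 2.** *Let a bounded open interval $I$ be partitioned, up to a countable set, into open intervals $I_1,I_2,\dots$. Suppose that $S$ maps each $I_m$ onto $I$ as a $C^2$ diffeomorphism, with $\inf|S'|>1$ and $\sup|S''|/(S')^2<\infty$. Then $S$ has an ergodic invariant probability measure $\mu$ whose density $\omega$ is Lipschitz and bounded away from zero. There are constants $c_0>0$ and $0<r<1$ such that*

$$\big|\mu(I_l\cap S^{-i}I_m)-\mu(I_l)\mu(I_m)\big|\le c_0r^i\mu(I_l)\mu(I_m)\qquad(i,l,m\ge1).\tag{11}$$

The Lipschitz property holds for the ordinary distance on all of $I$, because every branch is onto. Indeed, the image of Lebesgue measure under $S^k$ has density $\sum|\chi'|$, summed over the inverse branches $\chi$ of $S^k$. The two hypotheses give all the functions $\log|\chi'|$ a common Lipschitz constant. This constant passes to the logarithms of the sums and to their limit $\log\omega$. In particular, the value $\omega(0)$ in (9) is well defined and positive.
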